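# Sharp Iteration Bounds for Reduced Space Branch and Bound with Domain Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced space algorithm of Epperly and Pistikopoulos branches on only $M$ of the variables. It converges, but its lower bounds are in general only first order. We prove iteration bounds for a version that tightens the variable ranges at each node with the same convex relaxation. We assume Lipschitz range bounds, second order estimators in the branching variables, and a sufficiently accurate objective cutoff. A Slater condition supplies the cutoff. Without one, an $\epsilon$-feasible, $\epsilon$-optimal point costs an extra logarithmic factor. Under a growth condition of order $p\ge2$ in the unbranched variables, the convergence order rises to $p/(p-1)$. If the global minimizers satisfy a second order sufficient condition, $O(\log(1/\epsilon))$ iterations suffice, whereas the same relaxation without tightening can need order $\epsilon^{-M/2}$. Matching lower bounds show that the exponents are optimal for this relaxation.

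**Key words:** Global optimization, branch and bound, reduced space, domain reduction, cluster problem

## 1. Introduction

One way to limit the cost of branch and bound is to subdivide only the variables responsible for nonconvexity. Epperly and Pistikopoulos [8] do this for programs that are convex in $x$ when $y\in\mathbb R^M$ is fixed. Their Theorem 1 states that exhaustive subdivision in $y$, bound improving selection, and strongly consistent underestimators give convergence in the limit. It gives no rate, and it treats reduction of the $x$ domain as optional.

Later work has shown that the rate is a real difficulty. Du and Kearfott [7], Wechsung, Schaber and Barton [19], and Kannan and Barton [10] show that bounds of less than second order can leave large clusters of rectangles near a minimizer. The closest work to ours is that of Kannan and Barton [11]. They prove first order convergence of the scheme of [8] under suitable assumptions, and second order convergence for problems with a separable structure. For other problems they show by examples that constraint propagation can raise the order, and they leave general conditions for this open. Robertson, Cheng and Scott [16] study the analogous question of order for scenario decomposition. Domain reduction itself is standard: see Ryoo and Sahinidis [17], Zamora and Grossmann [20], and the survey [15]. Caprara, Locatelli and Monaci [5, 6] study the limit of iterated reductions.

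This paper replaces the convergence theorem of [8] by a quantitative one, under the regularity conditions of Section 2 and for specific branching and reduction rules. Theorem 1 bounds the number of iterations by covering numbers of the nearly optimal set. It needs no separability, differentiability in $x$, or uniqueness of solutions or multipliers. Theorem 2 derives explicit rates from growth conditions, and so gives general conditions of the kind sought in [11]. For example, suppose there are finitely many minimizers, with growth of order $p\geq 2$ in $x$ and order $q$ in $y$. The number of iterations is then

$$
\begin{cases}
O(\epsilon^{-M(1-1/p-1/q)}) & \text{if } 1/p+1/q<1,\\
O(\log(1/\epsilon)) & \text{if } 1/p+1/q=1,\\
O(\log\log(1/\epsilon)) & \text{if } 1/p+1/q>1.
\end{cases}
$$

Theorem 3 shows that the first two bounds cannot be improved by any choice of splits in $y$ or of reductions derived from the relaxation.

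The relaxation and the reduction subproblems are not new. The idea of counting nodes by covering nearly optimal sets at geometric scales comes from Lipschitz optimization [2, 13, 14]. The contribution is the analysis of how reduction in $x$ interacts with branching in $y$.

Section 2 states the assumptions, and Section 3 estimates the relaxation error. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains problem classes and lower bounds, and Section 7 concludes. The appendix treats problems with no constraint qualification.

## 2. Problem Definition

We study

**Problem (P1)**
$$
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad h(x,y)\le0,\quad x\in X,\quad y\in Y .
$$

Here $X\subset\mathbb R^N$ and $Y\subset\mathbb R^M$ are compact rectangles, and $Y$ has nonempty interior. All functions are continuous, $g$ is convex, and P1 is feasible with optimal value $f^*$. As in [8], $f$ and each $h_j$ have the form
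$$
w(x,y)=w^A(x)+\sum_{i\in Q}w_i^B(x)\,w_i^C(y)+w^D(y), \tag{1}
$$
with $w^A$ and $w_i^B$ convex.

Write $z=(x,y)$, and let $u\in\mathbb R^n$ consist of the components of $x$ on which some $w_i^B$ depends. The norm $|\cdot|$ is the maximum norm. For a rectangle $R=X_R\times Y_R\subseteq X\times Y$, let $\delta(R)$ be its longest $y$ edge and $\Delta(R)$ its longest $u$ edge. Put
$$
\sigma(R):=\delta(R)\,\bigl(\delta(R)+\Delta(R)\bigr).
$$

The following quantitative form of Conditions W of [8] is assumed throughout.

**Conditions L.** There is a constant $L$ such that, on every $R$:

1. Bounds $\underline w_i^B\le w_i^B\le\bar w_i^B$ are available, are at most $L$ in absolute value, and differ by at most $L\Delta(R)$.
2. Bounds $\underline w_i^C\le w_i^C\le\bar w_i^C$ are available and differ by at most $L\delta(R)$.
3. Continuous convex underestimators $\breve w_i^C,\breve w^D$ and concave overestimators $\hat w_i^C$ are available, each with error at most $L\delta(R)^2$.
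4. Unless $w_i^B$ is linear, $\underline w_i^C\ge0$.

Items 1–3 hold with exact ranges and envelopes when $w_i^B$ is Lipschitz and $w_i^C,w^D$ are twice continuously differentiable. See [1, 4] for other second order estimators. By item 4, $f$ and $h$ are convex in $x$ for fixed $y$.

DEFINITION 1. Let $\Omega:=\{z\in X\times Y: g(z)\le0\}$ and $v(z):=\max\{0,\max_j h_j(z)\}$. The set of *$t$-solutions* is
$$
S(t):=\{z\in\Omega:\ f(z)\le f^*+t,\ v(z)\le t\}.
$$
Its projection on the $y$ space is $S_y(t)$, and $Y^*:=S_y(0)$.

DEFINITION 2. Let $B(\xi,r):=\{y:|y-\xi|\le r\}$ with $r>0$. Let $\omega(\xi,r,s)$ be the largest value of $|u-u'|$ over $z,z'\in S(s)$ with $y,y'\in B(\xi,2r)$, or zero if there are no such points. The cube $B(\xi,r)$ is *$t$-fine* if
$$
r\,\bigl(r+\omega(\xi,r,s)\bigr)\le s\qquad\text{for all } s\ge t. \tag{2}
$$
The least number of $t$-fine cubes covering $S_y(t)$ is denoted $\mathcal N(t)$.

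Since $\omega$ is bounded, $\mathcal N(t)$ is finite and is $O(t^{-M})$ as $t\to0$. The next three conditions are assumed only where stated.

**Condition G1($p$)**, $2\le p<\infty$. There is a constant $\Lambda$ such that, for all $t\ge0$ and $z,z'\in S(t)$,
$$
|u-u'|\le\Lambda\bigl(t^{1/p}+|y-y'|^{1/(p-1)}\bigr).
$$

**Condition G2($q,m$)**, $q\ge1$, $0\le m\le M$. The set $Y^*$ can be covered by $O(r^{-m})$ cubes of radius $r\le1$, and $\operatorname{dist}(y,Y^*)=O(t^{1/q})$ uniformly on $S_y(t)$.

**Slater condition.** There is $\eta>0$ such that each $(x,y)\in\Omega$ admits an $x^\circ$ with $(x^\circ,y)\in\Omega$ and $h_j(x^\circ,y)\le-\eta$ for all $j$. This is vacuous when $h$ is absent.

Lower bounds come from the following convex program, whose underestimators are defined in Section 3.

**Problem (P2)**
$$
\beta(R):=\min\{\breve f^R(z):\ z\in R,\ g(z)\le0,\ \breve h^R(z)\le0\}.
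$$

We set $\beta(R)=\infty$ when P2 is infeasible. All convex programs are assumed to be solved exactly.

## 3. Convex Underestimators

For a scalar $a$, let $\langle a\rangle_i$ denote $a\breve w_i^C(y)$ if $a\ge0$ and $a\hat w_i^C(y)$ otherwise. The convex underestimator of [8], based on McCormick [12], is
$$
\breve w^R:=w^A+\breve w^D+\sum_{i\in Q}\max\Bigl\{\langle\bar w_i^B\rangle_i+(w_i^B-\bar w_i^B)\bar w_i^C,\ \ \langle\underline w_i^B\rangle_i+(w_i^B-\underline w_i^B)\underline w_i^C\Bigr\}. \tag{3}
$$
Let $K:=1+L+L^2\max|Q|$, with the maximum taken over $f$ and the $h_j$.

LEMMA 1. *Let $w$ be $f$ or some $h_j$.*

1. *On every $R$, $\ 0\le w-\breve w^R\le K\sigma(R)$.*
2. *If $z,z'\in R$ and $y''=(y+y')/2$, then*
$$
\tfrac12w(x,y'')+\tfrac12w(x',y'')\le\tfrac12w(z)+\tfrac12w(z')+K\sigma(R).
$$

*Proof.* Write $\delta=\delta(R)$ and $\Delta=\Delta(R)$. Fix $i$ and put $a=w_i^B(x)$, $b=w_i^C(y)$. Then
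$$
ab-\bigl[\bar ab+(a-\bar a)\bar b\bigr]=(\bar a-a)(\bar b-b)\in[0,L^2\delta\Delta],
$$
and the same holds with lower bounds in place of upper bounds. Replacing $\bar ab$ or $\underline ab$ by its estimator adds an error in $[0,L^2\delta^2]$. The error from $w^D$ lies in $[0,L\delta^2]$. Summation gives part 1.

For part 2, let $a'=w_i^B(x')$, $b'=w_i^C(y')$ and $b''=w_i^C(y'')$. The convex and concave estimators give $|2b''-b-b'|\le2L\delta^2$. Hence
$$
a(b''-b)+a'(b''-b')=(a-a')(b''-b)+a'(2b''-b-b')\le L^2\delta\Delta+2L^2\delta^2 .
$$
Similarly, $2w^D(y'')-w^D(y)-w^D(y')\le2L\delta^2$. Add these inequalities and divide by two. □

## 4. Algorithm

The method below specializes Algorithm 1 of [8], except that it has a different stopping test and allows more general cutoffs. A rectangle is split only when reduction fails to halve its error bound.

ALGORITHM 1. Reduced space branch and bound with domain reduction

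**Initialization**

*Step 1.* Fix $\epsilon\ge0$. Solve P2 on $X\times Y$. Set $\mathcal M:=\{X\times Y\}$, $\alpha_0:=\infty$ and $k:=1$.

**Main Loop**

*Step 2.* Select $R_k\in\mathcal M$ with least lower bound. Put $\beta_k:=\beta(R_k)$ and $\sigma_k:=\sigma(R_k)$. If $\beta_k=\infty$, stop with failure. Otherwise let $z^k=(x^k,y^k)$ solve P2 on $R_k$.

*Step 3.* Choose a cutoff $\alpha_k\le\alpha_{k-1}$. If $\beta_k>\alpha_k$, stop with failure. Otherwise, if $f(z^k)\le\beta_k+\epsilon$ and $v(z^k)\le\epsilon$, stop and return $z^k$.

*Step 4.* Let $V_k$ be the set of feasible points of P2 on $R_k$ with $\breve f^{R_k}\le\alpha_k$. Form $R_k'$ from $R_k$ by replacing the range of each component of $u$ and $y$ with its range over $V_k$.

*Step 5.* If $\sigma(R_k')\le\sigma_k/2$, replace $R_k$ in $\mathcal M$ by $R_k'$. Otherwise replace it by the two halves obtained by bisecting a longest $y$ edge of $R_k'$. Solve P2 on the new rectangles, increase $k$ by one, and go to Step 2.

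An iteration that reaches Step 4 is called *complete*. It solves at most $2(n+M)+2$ convex programs, besides any used to choose $\alpha_k$. The algorithm does not use $K$, $p$ or $q$.

LEMMA 2.

1. *If $\alpha_l\ge f^*$ for all $l<k$, then $\beta_k\le f^*$. Failure can occur only after a cutoff below $f^*$ has been chosen.*
2. *At an iteration that does not fail, $\beta_k\le f^*$ and $z^k\in S(K\sigma_k)$.*
3. *A returned point is an $\epsilon$-solution, and $K\sigma_k>\epsilon$ at every complete iteration.*

*Proof.* A global minimizer in $R_l$ belongs to $V_l$ if $\alpha_l\ge f^*$. It therefore stays in some member of $\mathcal M$, which proves part 1. If $\alpha_k\ge f^*$, all earlier cutoffs are at least $f^*$, and part 1 gives $\beta_k\le f^*$. Otherwise an iteration that does not fail has $\beta_k\le\alpha_k<f^*$. The remaining claims follow from Step 3 and from Lemma 1, which gives $f(z^k)\le\beta_k+K\sigma_k$ and $v(z^k)\le K\sigma_k$. □

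The analysis requires a constant $\lambda\ge0$ such that
$$
\alpha_k\le f^*+\lambda\sigma_k\quad\text{at every complete iteration.} \tag{4}
$$
This holds with $\lambda=0$ if $f^*$ is known, as is often assumed in studies of clustering. It can also be ensured without that knowledge.

LEMMA 3. *Each of the following rules gives $\alpha_k\ge f^*$ and satisfies (4) with $\lambda=(1+\rho)K$.*

1. *If $f+\rho v\ge f^*$ on $\Omega$ for a known $\rho\ge0$, take $\alpha_k:=\min_{l\le k}(f+\rho v)(z^l)$.*
2. *Under the Slater condition, let $\alpha_k$ be the best value of the convex programs obtained from P1 by fixing $y$ at $y^1,\dots,y^k$. Here $\rho:=(\max_\Omega f-\min_\Omega f)/\eta$, which need not be known.*

*Proof.* Under the Slater condition, take $z\in\Omega$ and $\tau=v(z)/(v(z)+\eta)$. By convexity in $x$,
$$
\tilde z:=((1-\tau)x+\tau x^\circ,\ y)\ \text{ is feasible for P1, and }\ f(\tilde z)\le f(z)+\rho v(z). \tag{5}
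$$
Both rules therefore give $f^*\le\alpha_k\le(f+\rho v)(z^k)$. By Lemma 2 the right side is at most $f^*+(1+\rho)K\sigma_k$. □

With rule 2, the algorithm ends with a feasible point whose value is at most $\beta_k+(1+\rho)\epsilon$.

## 5. Convergence Proof

Put $A:=K+\lambda$. For $t>0$ define
$$
T(t):=M(18A)^M\sum_{j\ge1:\ 2^{j-1}t<A\sigma(X\times Y)}\mathcal N(2^jt).
$$

THEOREM 1. *Assume Conditions L and (4). For every $t>0$, at most $T(t)$ complete iterations have $A\sigma_k>t$. Consequently:*

1. *If $\epsilon>0$, there are at most $T(\epsilon)$ complete iterations. If all cutoffs are at least $f^*$, an $\epsilon$-solution is returned.*
2. *If $\epsilon=0$ and the run is infinite, then $\beta_k\to f^*$ and every accumulation point of $\{z^k\}$ is a global minimizer.*

*Proof.* Lemma 1 and (4) give, at each complete iteration,
$$
z^k\in V_k\subseteq S(A\sigma_k). \tag{6}
$$
Fix $t>0$, and let $I$ be the set of complete iterations with $t/2<A\sigma_k\le t$. It suffices to prove $|I|\le M(18A)^M\mathcal N(t)$ and then sum over the scales $2^jt$. By (6), $y^k\in S_y(t)$ for $k\in I$. So we fix a $t$-fine cube $B(\xi,r)$ and show that at most $M(18A)^M$ indices $k\in I$ have $y^k\in B(\xi,r)$.

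The rectangles form a tree, and $\sigma$ does not increase along its paths. Assign each rectangle a *cell* in $Y$ as follows. The cell of the root is $Y$. A reduction leaves the cell unchanged, and a bisection cuts it with the bisecting hyperplane. The cell of $R$ contains $Y_R$. Cells with a common interior point belong to a single path.

*A path contains at most $M$ members of $I$.* Consider $M$ consecutive iterations on the path. If one of them does not bisect, $\sigma$ is at least halved. If all of them bisect a longest $y$ edge, $\delta$ is at least halved, and hence so is $\sigma$.

*Cells are not too thin.* Let $k\in I$ and $y^k\in B(\xi,r)$. We claim that each edge of the cell of $R_k$ is either a whole edge of $Y$ or is longer than $r/(8A)$.

Suppose that the last cut in a given direction on the path to $R_k$ was made at iteration $l$. Put $\delta':=\delta(R_l')$. The edge in that direction has length at least $\delta'/2$, so the claim holds if $\delta'>r$.

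Suppose $\delta'\le r$. Since $y^k\in Y_{R_l'}$, we have $Y_{R_l'}\subseteq B(\xi,2r)$. Let $s:=\max\{t,A\sigma_l\}$. Then $s\le2A\sigma_l$, because $A\sigma_l\ge A\sigma_k>t/2$. The $u$ ranges of $R_l'$ are attained on $V_l\subseteq S(s)$, so $\Delta(R_l')\le\omega(\xi,r,s)$. Since iteration $l$ bisected, (2) gives
$$
\frac{\sigma_l}{2}<\sigma(R_l')\le\delta'\bigl(r+\omega(\xi,r,s)\bigr)\le\frac{\delta's}{r}\le\frac{2A\sigma_l\,\delta'}{r}.
$$
Thus $\delta'>r/(4A)$, which proves the claim.

*Counting.* Let $\ell_i$ be the edge lengths of $Y$, and put $d_i:=\min\{\ell_i,r/(8A)\}$. For each index $k$ under consideration, the cell of $R_k$ contains a rectangle $E_k$ with edges $d_i$ and with $y^k\in E_k$. All the $E_k$ lie in $Y\cap B(\xi,r+r/(8A))$, whose $i$th edge is at most $(16A+2)d_i\le18Ad_i$. No point is interior to more than $M$ of them. Comparing volumes gives the bound $M(18A)^M$.

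Part 1 now follows from Lemma 2. In an infinite run, the bound gives $\sigma_k\to0$. By (6), accumulation points lie in $S(0)$, so $f(z^k)\to f^*$. Finally, $f(z^k)-K\sigma_k\le\beta_k\le f^*$. □

The dimension of $x$ does not appear in any exponent of this bound. To obtain explicit rates, put $p':=p/(p-1)$ and
$$
\theta(p):=m\Bigl(1-\frac1p\Bigr)+(M-m)\max\Bigl\{0,\ 1-\frac1p-\frac1q\Bigr\}.
$$

THEOREM 2. *Assume Conditions L, (4) and G1($p$). The following hold as $\epsilon\to0$, with constants depending only on the problem and $\lambda$.*

1. *At every bisection, $\sigma_k=O(\delta(R_k')^{p'})$. The number of iterations is $O(\epsilon^{-M/p'})$.*
2. *If G2($q,m$) also holds, the number of iterations is $O(\epsilon^{-\theta(p)})$ when $\theta(p)>0$, and $O(\log(1/\epsilon))$ when $\theta(p)=0$.*
3. *If G2($q,0$) holds with $1/p+1/q>1$, there are $O(1)$ bisections and $O(\log\log(1/\epsilon))$ iterations.*

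*Proof.* At a bisection, write $\delta'=\delta(R_k')$. By (6) and G1($p$),
$$
\sigma_k<2\delta'\bigl(\delta'+\Lambda(A\sigma_k)^{1/p}+\Lambda\delta'^{\,1/(p-1)}\bigr).
$$
Hence either $\sigma_k\le4\Lambda\delta'(A\sigma_k)^{1/p}$ or $\sigma_k\le4\delta'^2+4\Lambda\delta'^{\,p'}$. Since $p'\le2$ and $\delta'$ is bounded, both cases give $\sigma_k=O(\delta'^{\,p'})$.

Next let $t\le2A\sigma(X\times Y)$ and $r=\kappa t^{1/p'}$, where $0<\kappa\le1/4$. For $s\ge t$ we have $(4r)^{1/(p-1)}\le s^{1/p}$, so $\omega(\xi,r,s)\le2\Lambda s^{1/p}$. Therefore
$$
r(r+\omega)\le\bigl(\kappa^2t^{1-2/p}+2\kappa\Lambda\bigr)s .
$$
For a small fixed $\kappa$, it follows that
$$
\text{every cube of radius }\kappa t^{1/p'}\text{ is }t\text{-fine.} \tag{7}
$$
Thus $\mathcal N(t)=O(t^{-M/p'})$, and Theorem 1 completes part 1.

For part 2, put $b=\max\{t^{1/q},t^{1/p'}\}$. By G2($q,m$), the set $S_y(t)$ is covered by $O(b^{-m})$ cubes of radius $O(b)$. Each of these is covered by $O((b/t^{1/p'})^M)$ cubes of the size in (7). Hence $\mathcal N(t)=O(t^{-\theta(p)})$, and summation in Theorem 1 gives the result.

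In part 3, the set $Y^*$ is finite and $q<p'\le p$. Since $\delta(R_k)\le\sigma_k^{1/2}$, (6) shows that for small $\sigma_k$ all points of $V_k$ have $y$ within $O(\sigma_k^{1/q})$ of the same element of $Y^*$. So $\delta(R_k')=O(\sigma_k^{1/q})$. Because $q(p-1)<p$, G1($p$) gives $\Delta(R_k')=O(\sigma_k^{1/p})$. Therefore $\sigma(R_k')=O(\sigma_k^{1/p+1/q})$.

Fix $\nu$ with $1<\nu<1/p+1/q$. There is $\bar\sigma\in(0,1/2)$ such that
$$
\sigma(R_k')\le\sigma_k^{\nu}\le\sigma_k/2\qquad\text{whenever }\sigma_k\le\bar\sigma .
$$
Only the complete iterations with $\sigma_k>\bar\sigma$ can bisect, and there are at most $T(A\bar\sigma)$ of them. So the tree has $O(1)$ leaves. On the path to each leaf, $O(\log\log(1/\epsilon))$ iterations have $\epsilon/K<\sigma_k\le\bar\sigma$. □

Under either rule of Lemma 3, $f^*-\beta_k\le\alpha_k-\beta_k\le(1+\rho)K\sigma_k$. Part 1 then says that whenever a rectangle is split, the optimality gap has order $p'$ in its $y$ width alone. For $p=2$ this is second order.

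## 6. Examples

We first verify the growth conditions for several classes of problems, and then show that the rates are sharp.

### 6.1. PROBLEMS SATISFYING THE GROWTH CONDITIONS

We use the second order sufficient condition in Fritz John form. A direction $d$ is *critical* at a minimizer if $f$ and all active constraints, including bounds, have nonpositive derivative along $d$. The condition requires that each critical $d\ne0$ admit nonnegative multipliers, for $f$ and the active constraints, whose Lagrangian is stationary and has positive second derivative along $d$.

PROPOSITION 1.

1. *If $f,g,h$ are twice continuously differentiable and the second order sufficient condition holds at every global minimizer, then G1(2) and G2(2,0) hold.*
2. *Let $F$ be a sum of some of the functions $f-f^*,h_1,h_2,\dots$. Suppose there are $\gamma,\mu>0$ and $p\ge2$ such that $F\ge-\gamma t$ on $S(t)$ for all $t\geq0$, and*
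$$
F\bigl(\tfrac{x+x'}2,y\bigr)\le\tfrac12F(x,y)+\tfrac12F(x',y)-\mu|u-u'|^p
$$
*for all $x,x'\in X$ and $y\in Y$. Then G1($p$) holds.*
3. *If $f,g,h$ are semialgebraic, or analytic near $X\times Y$, then G1($p$) holds for some $p$ if and only if global minimizers with equal $y$ have equal $u$.*

*Proof.* Put $e(z):=\max\{f(z)-f^*,v(z)\}$.

For part 1 we recall the classical argument (see [9]) that $e$ grows quadratically on $\Omega$ near a minimizer $z^*$. Otherwise there are $z_l\to z^*$ in $\Omega\setminus\{z^*\}$ with $e(z_l)=o(|z_l-z^*|^2)$. Along a subsequence their directions converge to a critical $d\neq0$. The corresponding Lagrangian, formed with $f-f^*$, is at most a constant times $e(z_l)$ at $z_l$. Taylor's theorem bounds it below by a positive multiple of $|z_l-z^*|^2$, a contradiction.

By compactness, $S(0)$ is finite and $\operatorname{dist}(z,S(0))=O(t^{1/2})$ on $S(t)$. Distinct minimizers have distinct $y$, since otherwise the segment joining them would be optimal. Hence $|u-u'|=O(|y-y'|)$ on $S(0)$, and both conditions follow from the triangle inequality.

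For part 2, take $z,z'\in S(t)$. Put $\delta=|y-y'|$, $\Delta=|u-u'|$ and $t'=t+K\delta(\delta+\Delta)$. Apply Lemma 1(2) on the smallest rectangle containing $z$ and $z'$. With the convexity of $g$, and of $f$ and $h$ in $x$, it shows that their midpoint $z''$ lies in $S(t')$. If $F$ has $J$ summands, it also gives
$$
-\gamma t'\le F(z'')\le Jt'-\mu\Delta^p .
$$
Thus $\Delta^p=O(t+\delta^2+\delta\Delta)$, so $\Delta=O(t^{1/p}+\delta^{2/p}+\delta^{1/(p-1)})$. Since $2/p\ge1/(p-1)$, this is G1($p$).

In part 3, necessity is the case $t=0$ of G1($p$). For sufficiency we use the Łojasiewicz inequality [3]: if $\varphi,\psi\ge0$ are continuous subanalytic functions on a compact subanalytic set, and $\varphi$ vanishes wherever $\psi$ does, then $\varphi^a\le c\psi$ for some $a\ge1$ and $c>0$. Apply it on $\Omega\times\Omega$ with $\varphi=|u-u'|$ and $\psi=e(z)+e(z')+|y-y'|$. Since $u$ is bounded, G1($a+1$) follows. □

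Part 1 and Theorem 2 give the logarithmic bound stated in the abstract, with no need for strict complementarity or unique multipliers.

Part 2 applies with $p=2$ when the Slater condition holds and $f$ is strongly convex in $u$ in the above sense, because (5) gives $f-f^*\ge-\rho t$ on $S(t)$. The resulting bound is $O(\epsilon^{-M/2})$, whatever the set of minimizers. This is the exponent obtained by Vavasis [18] for linearly constrained quadratic programs with $M$ negative eigenvalues.

### 6.2. BILINEAR EXAMPLE

The lower bounds are proved in a model that allows any split points, any reduction deducible from P2, and advance knowledge of $f^*$.

DEFINITION 3. Let $U(R)$ be the set of feasible points of P2 on $R$ with $\breve f^R<f^*-\epsilon$. An *$\epsilon$-certificate* is a finite tree of rectangles with root $X\times Y$ in which each node $R$ is of one of three kinds:

- it is split in two along a $y$ coordinate;
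- it is reduced to a single subrectangle containing $U(R)$;
- it is a leaf with $U(R)=\emptyset$.

The *size* of the certificate is the number of distinct rectangles $Y_R$ in the tree. In particular, reductions in $x$ alone cost nothing.

A run of Algorithm 1 with cutoffs at least $f^*$ that reaches $\beta_k\ge f^*-\epsilon$ gives a certificate of size at most $3k$. When $h$ is absent, every such run that returns a point has reached this bound.

Let $0\le m\le M$ be an integer, $p\ge2$ and $q\ge1$. Take $X=[-1,1]^3$, $Y=[-1,1]^M$ and $Y^*=[-1,1]^m\times\{0\}^{M-m}$.

**Problem (P3)**
$$
\min\ \sum_{i=1}^3|x_i|^p+\operatorname{dist}(y,Y^*)^q+20\sum_{i=1}^3\sum_{j=1}^Mx_iy_j\quad\text{s.t.}\quad x_1+x_2+x_3=0 .
$$

The equation is part of $g$. The convex terms are kept exactly, and each product is relaxed by (3) with exact ranges and estimators. The products cancel on $\Omega$, so $f^*=0$ and G1($p$) and G2($q,m$) hold. Write $\theta(\infty)$ for the value of $\theta$ at $1/p=0$.

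THEOREM 3. *Let $0<\epsilon<1$, and consider any $\epsilon$-certificate for P3.*

1. *Its size is at least $2^{-M}\epsilon^{-\theta(p)}$.*
2. *If $m=0$ and $1/p+1/q=1$, its size is at least $2^{-M}q^{-1}\log_2(1/\epsilon)$.*
3. *If it never reduces an $x$ range, its size is at least $2^{-M}\epsilon^{-\theta(\infty)}$.*

*Proof.* Let $t\in[\epsilon,1]$, $a=t^{1/p}$ and $r=t^{1-1/p}/4$. We claim that every $y\in Y$ with $\operatorname{dist}(y,Y^*)\le t^{1/q}$ is within $r$ of a vertex of some $Y_R$ in the certificate.

Suppose this fails for some $y$. Consider the six feasible points $(x,y)$ in which $x$ is a permutation of $\pm(a,-a/2,-a/2)$. At each of them $f\le4t$. Let $R$ be a node containing all six. Each $x$ range of $R$ contains $[-a,a]$, so each point has two $x$ coordinates at distance at least $a/2$ from both ends of their ranges. By assumption, some $y_j$ is farther than $r$ from both ends of its range.

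The relaxation error of the product $x_iy_j$ is
$$
\min\{(\bar x_i-x_i)(\bar y_j-y_j),\ (x_i-\underline x_i)(y_j-\underline y_j)\}.
$$
Hence at all six points
$$
\breve f^R<4t-20\cdot2\cdot\frac a2\cdot r=-t\le-\epsilon .
$$
So all six lie in $U(R)$. Thus $R$ is not a leaf, and one of its children again contains all six. Starting from the root, we obtain an infinite path. This contradiction proves the claim.

For part 1, take $t=\epsilon$ and $b=\epsilon^{1/q}$. The set of $y$ in the claim has volume $2^m(2b)^{M-m}$. A cube of radius $r$ covers at most $(2r)^m(2\min\{b,r\})^{M-m}$ of this volume. The number of vertices is therefore at least
$$
r^{-m}\max\{1,b/r\}^{M-m}\ge\epsilon^{-\theta(p)} .
$$
Each $Y_R$ has at most $2^M$ vertices, which gives part 1.

For part 2, use $t=2^{-iq}$ and $y=2^{-i}(1,\dots,1)$ for the integers $0\le i\le q^{-1}\log_2(1/\epsilon)$. Then $r=2^{-i}/4$. The cubes $B(y,r)$ are pairwise disjoint, and each contains a vertex.

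For part 3, repeat the argument with $t=\epsilon$, $r=\epsilon/4$ and the single point $(0,y)$. Each $x_i$ is now at distance 1 from the ends of its range, so $\breve f^R<\epsilon-60r<-\epsilon$. The volume estimate then gives $\epsilon^{-\theta(\infty)}$ vertices. □

Table I compares the two methods on P3. In each row, Algorithm 1 is optimal among $\epsilon$-certificates up to a constant factor.

*Table I. Complexity of P3, using rule 2 of Lemma 3*

| Case | Size with $x$ ranges fixed, at least of order | Iterations of Algorithm 1 |
|---|---|---|
| $p=q=2$, $m=0$ | $\epsilon^{-M/2}$ | $\Theta(\log(1/\epsilon))$ |
| $p=q=2$, $m\ge1$ | $\epsilon^{-(M+m)/2}$ | $\Theta(\epsilon^{-m/2})$ |
| $1/p+1/q<1$, $m=0$ | $\epsilon^{-M(1-1/q)}$ | $\Theta(\epsilon^{-M(1-1/p-1/q)})$ |

Some condition such as G1 is needed for reduction to help. If the terms $|x_i|^p$ are deleted from P3, the proof with $a=1$ and $r=t/4$ gives the bound $2^{-M}\epsilon^{-\theta(\infty)}$ for every certificate.

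### 6.3. COMPARISON WITH FULL SPACE BRANCHING

For a common type of relaxation, near optimality holds for each individual problem, even against methods that branch on $x$. Suppose there is $\mu>0$ such that on every $R$
$$
f(z)-\breve f^R(z)\ge\mu\sum_{j=1}^M(y_j-\underline y_j)(\bar y_j-y_j). \tag{8}
$$
This holds when the term $w^D$ of $f$ is relaxed by the $\alpha$BB method [1] with fixed positive parameters.

THEOREM 4. *Assume Conditions L, G1(2), the Slater condition and (8). Let $\mathcal S(\epsilon)$ be the least size of an $\epsilon$-certificate when splits in $x$ are also allowed. Then Algorithm 1, with rule 2 of Lemma 3 and tolerance $\epsilon/(1+\rho)$, produces an $\epsilon$-certificate in $O(\mathcal S(\epsilon)\log(1/\epsilon))$ iterations as $\epsilon\to0$.*

*Proof.* At termination $f^*\le\alpha_k\le\beta_k+\epsilon$, so the run gives a certificate.

Now fix a certificate of size $\mathcal S(\epsilon)$. Let $t\ge\epsilon/(1+\rho)$ and $y\in S_y(t)$. By (5), there is a feasible point $z$ with this $y$ and with $f(z)\le f^*+(1+\rho)t$. Following $z$ down the tree, we reach a node $R$ with $z\in R\setminus U(R)$. Since $z$ is feasible for P2 on $R$,
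$$
f(z)-\breve f^R(z)\le(1+\rho)t+\epsilon\le2(1+\rho)t .
$$
By (8), $y$ is within $O(t^{1/2})$ of a vertex of $Y_R$. So $S_y(t)$ is covered by $2^M\mathcal S(\epsilon)$ cubes of radius $O(t^{1/2})$. By (7), $\mathcal N(t)=O(\mathcal S(\epsilon))$ at each of the $O(\log(1/\epsilon))$ scales in Theorem 1. □

## 7. Conclusions

Reducing the ranges of the unbranched variables is unnecessary for convergence, but it can determine the rate. Under Conditions L, an accurate cutoff and G1($p$), it gives convergence order $p/(p-1)$ at a cost per iteration of $O(n+M)$ convex programs. When the global minimizers satisfy the second order sufficient condition, the iteration count is logarithmic.

The lower bounds concern the relaxation (3), and they do not exclude gains from stronger relaxations. The doubly logarithmic bound is not claimed to be sharp. The results are theoretical and assume exact solution of the subproblems.

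## Appendix

### A. Automatic choice of the cutoff

When neither rule of Lemma 3 applies, the cutoff can be found by a search that uses no problem constants. Let $\epsilon>0$, and suppose that $a_0\le f^*$ and $b_0\ge f^*+\epsilon$ are given. One may take $a_0=\beta(X\times Y)$ and let $b_0$ be $\epsilon$ plus any upper bound for $f$ on $X\times Y$. Put $J:=1+\lfloor\log_2((b_0-a_0)/\epsilon)\rfloor$.

ALGORITHM 2. Search for a cutoff

For budgets $W=1,2,4,\dots$, reset $[a,b]:=[a_0,b_0]$ and perform the following trial $J$ times.

*Step 1.* Run Algorithm 1 with the constant cutoff $\tau=(a+b)/2$. Interrupt it if it exceeds $W$ complete iterations.

*Step 2.* If it returns a point, stop and return that point. If it fails, set $a:=\tau$. If it is interrupted, set $b:=\tau$.

PROPOSITION 2. *Assume Conditions L. Let $T^*\ge1$ bound the number of complete iterations of every run satisfying (4) with $\lambda=K$, as provided by Theorem 1 or 2. Then Algorithm 2 returns an $\epsilon$-solution after $O(JT^*)$ iterations in total.*

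*Proof.* By Lemma 2, any returned point is an $\epsilon$-solution, and failure implies $\tau<f^*$. If $\tau\le f^*+\epsilon$, then (4) holds with $\lambda=K$, because $\epsilon<K\sigma_k$ at complete iterations. So once $W\ge T^*$, an interruption implies $\tau>f^*+\epsilon$.

For such a budget, $[a,b]$ always contains $[f^*,f^*+\epsilon]$. After $J$ unsuccessful trials its length would be less than $\epsilon$, so one of the trials returns a point. Each budget costs $O(JW)$ iterations, and the budgets used sum to less than $4T^*$. □

## References

1. I. P. Androulakis, C. D. Maranas, and C. A. Floudas. αBB: A global optimization method for general constrained nonconvex problems. *Journal of Global Optimization*, 7:337–363, 1995.
2. F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
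3. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.
4. A. Bompadre and A. Mitsos. Convergence rate of McCormick relaxations. *Journal of Global Optimization*, 52:1–28, 2012.
5. A. Caprara and M. Locatelli. Global optimization problems and domain reduction strategies. *Mathematical Programming*, 125:123–137, 2010.
6. A. Caprara, M. Locatelli, and M. Monaci. Theoretical and computational results about optimality-based domain reductions. *Computational Optimization and Applications*, 64:513–533, 2016.
7. K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.
8. T. G. W. Epperly and E. N. Pistikopoulos. A reduced space branch and bound algorithm for global optimization. *Journal of Global Optimization*, 11:287–311, 1997.
9. A. D. Ioffe. Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. *SIAM Journal on Control and Optimization*, 17:266–288, 1979.
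10. R. Kannan and P. I. Barton. The cluster problem in constrained global optimization. *Journal of Global Optimization*, 69:629–676, 2017.
11. R. Kannan and P. I. Barton. Convergence-order analysis of branch-and-bound algorithms for constrained problems. *Journal of Global Optimization*, 71:753–813, 2018.
12. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10:147–175, 1976.
13. R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, 2011.
14. A. G. Perevozchikov. The complexity of the computation of the global extremum in a class of multi-extremum problems. *USSR Computational Mathematics and Mathematical Physics*, 30(2):28–33, 1990.
15. Y. Puranik and N. V. Sahinidis. Domain reduction techniques for global NLP and MINLP optimization. *Constraints*, 22:338–376, 2017.
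16. D. Robertson, P. Cheng, and J. K. Scott. On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs. *Journal of Global Optimization*, 2025.
17. H. S. Ryoo and N. V. Sahinidis. A branch-and-reduce approach to global optimization. *Journal of Global Optimization*, 8:107–138, 1996.
18. S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
19. A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *Journal of Global Optimization*, 58:429–438, 2014.
20. J. M. Zamora and I. E. Grossmann. A branch and contract algorithm for problems with concave univariate, bilinear and linear fractional terms. *Journal of Global Optimization*, 14:217–249, 1999.
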